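# A corrected planar Conjugate Gradient algorithm and near-best approximation of the Moore-Penrose pseudoinverse for consistent symmetric systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be symmetric, possibly indefinite and singular, and let $b$ lie in its range. Fasano showed that, at termination, the planar Conjugate Gradient algorithm FLR reproduces the pseudoinverse $A^+$ on the Krylov subspace of $b$. We extend this result to every step, in exact arithmetic, by a rank-one correction.

Let $\kappa$ be the ratio of the largest to the smallest modulus of a nonzero eigenvalue. If both moduli are known, the Euclidean error is at most $\sqrt\kappa$ times the best error in the current Krylov subspace. The corresponding factor for MINRES is of order $\kappa$. With no spectral information, the error is at most $3\kappa^\gamma$ times the best error in the preceding Krylov subspace, where $\gamma=(\sqrt5-1)/2$.

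From the second step on, and in sufficiently large dimension, both exponents are optimal among deterministic algorithms based on matrix-vector products. This remains true if any fixed number of extra products is allowed.

**Keywords:** Krylov subspace methods, planar conjugate gradient, indefinite systems, Moore-Penrose pseudoinverse, near-optimality.

**AMS subject classification:** 65F10, 65F20, 90C30

## 1 Introduction

We study the linear system

$$Ax=b,\qquad 0\ne b\in\mathcal R(A), \tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric and may be both indefinite and singular. The target is the minimum-norm solution $x^\dagger=A^+b$. Such systems occur as Newton equations in nonconvex optimization and in eigenvector computation. There the inner iteration is usually stopped early, so the quality of the intermediate iterates matters.

Algorithm FLR [Fas05] avoids the breakdown of the Conjugate Gradient (CG) method by taking two-dimensional, or *planar*, steps. Fasano [Fas04] proved two results on its application to (1). Under a restriction on the pivot thresholds, its normalized residuals are the Lanczos vectors up to explicit signs [Fas04, Theorem 5.4]. Moreover, at termination its directions define a matrix which acts as $A^+$ on the Krylov subspace [Fas04, Theorem 4.1 and relation (37)]. The second result gives no information before termination.

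Let $\mathcal K_k=\mathrm{span}\{b,Ab,\dots,A^{k-1}b\}$. The natural benchmark after $k$ products by $A$ is

$$E_k=\min_{x\in\mathcal K_k}\|x^\dagger-x\|. \tag{2}$$

Let $\lambda_m$ and $\lambda_M$ be the smallest and the largest modulus of a nonzero eigenvalue of $A$, and let $\kappa=\lambda_M/\lambda_m$. For positive definite $A$, the CG error is at most $\sqrt\kappa\,E_k$. Chen and Persson [CP26], following [ACG24, Sch25], obtained the sharp factor $(\sqrt\kappa+1/\sqrt\kappa)/2$. These results rely on definiteness.

For indefinite $A$, the Galerkin iterates can be arbitrarily poor at individual steps. Bounds are available for one of every two consecutive steps [GDK99, Kni26], and for the smallest residual seen so far [CM24]. The methods in [CPS11, LMR23, LLR24] recover $A^+b$ at termination, also for inconsistent systems. The best factor known to us which holds at every step against (2) is that of MINRES [PS75]: its residual is at most $\lambda_ME_k$, so its error is at most $\kappa E_k$. This order is attained, since for $A=\mathrm{diag}(1,\kappa)$ and $b=(\kappa,1)^T$ the first MINRES iterate has error at least $\kappa E_1/2$.

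We show that a correction of FLR along one direction reduces the factor to $\sqrt\kappa$ when $\lambda_m$ and $\lambda_M$ are known. With no spectral information and one extra product, the factor is $3\kappa^\gamma$, where

$$\gamma=\frac{\sqrt5-1}{2}=0.618\ldots,\qquad \gamma^2+\gamma=1 .$$

The same factors hold for a symmetric approximation of $A^+$ on the whole Krylov subspace. We also prove matching lower bounds, which give the classification in Table 1.

**Table 1:** The least exponent $p$ for which a deterministic algorithm using $k+\nu$ products can guarantee an error $O(\kappa^p)E_k$ on (1). Here $k\ge2$ and $\nu\ge0$ are fixed, and $n\ge2k+5\nu+4$.

| Known in advance | $\nu=0$ | $\nu\ge1$ |
|---|---|---|
| $\lambda_m$ and $\lambda_M$ | $1/2$ | $1/2$ |
| $\lambda_m$ only | $1$ | $1/2$ |
| $\lambda_M$ only | $\gamma$ | $\gamma$ |
| nothing | $1$ | $\gamma$ |

Some of our tools are classical. The line along which we correct is the one through the SYMMLQ and CG points [PS75]. It also underlies the Gauss-Radau error bounds in [GM10, EOS19], and Hallman [Hal20] selects a point on it to minimize an error bound in the definite case. The lower bounds use the resisting oracle of Nemirovsky and Yudin [NY83]; see [DEM26] for recent lower bounds on the worst-case number of products. Our contributions are the rules for selecting the point, their comparison with (2), and the hard instances.

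Throughout, arithmetic is exact, $\|\cdot\|$ is the Euclidean norm, $\mathcal R(A)$ is the range of $A$, and $e_i$ is the $i$-th coordinate vector. We set $\mathcal K_0=\{0\}$ and write $\ell$ for the grade of $b$, i.e. the first index with $\mathcal K_{\ell+1}=\mathcal K_\ell$. The orthonormal Lanczos vectors satisfy $u_1=b/\|b\|$ and

$$Au_k=\beta_{k-1}u_{k-1}+\alpha_ku_k+\beta_ku_{k+1},\qquad 1\le k\le\ell,$$

where $0<\beta_k\le\lambda_M$ for $1\le k<\ell$. By convention $u_0=u_{\ell+1}=0$ and $\beta_0=\beta_\ell=\alpha_{\ell+1}=0$.

Section 2 contains two preliminary lemmas. Section 3 relates FLR to the Lanczos process for arbitrary pivots. Sections 4 and 4.1 give the correction and the approximation of $A^+$. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Some preliminary results

The first lemma reduces the action of $A^+$ on a Krylov subspace to the single vector $x^\dagger$.

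**Lemma 2.1** *Let $1\le k\le\ell$. Every $v\in\mathcal K_k$ has a unique representation*

$$v=mb-Ay,\qquad m\in\mathbb R,\quad y\in\mathcal K_{k-1}. \tag{3}$$

*Moreover, $A^+v=mx^\dagger-y$ and $\mathrm{dist}(A^+v,\mathcal K_j)=|m|E_j$ for $j\ge k-1$. Finally, $E_j>0$ for $j<\ell$.*

*Proof.* The vectors $b,\dots,A^{k-1}b$ are independent, which gives (3). Since $y\in\mathcal R(A)$, we have $A^+Ay=y$, and the two identities follow. If $x^\dagger\in\mathcal K_j$ with $j<\ell$, then $0=b-Ax^\dagger$ contradicts uniqueness in $\mathcal K_{j+1}$. $\Box$

The choice of the correction will reduce to a scalar problem. Let $f,g$ be real affine functions, with slopes $\dot f,\dot g$, such that

$$\dot f\,g(c)-f(c)\,\dot g=1\qquad\text{for all }c\in\mathbb R. \tag{4}$$

Define

$$F(c)=\max\{|f(c)|,|g(c)|\},\qquad 1/R=\max\{|\dot f|,|\dot g|\}>0 .$$

Let $c_0$ be the zero of the steeper of the two functions, taking $f$ in case of a tie. We estimate an unknown number $c_*$ by one of two rules.

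**Rule I.** Given an interval $[c_-,c_+]$, put $\sigma=\sqrt{(c_+-c_-)/2}$ and $F_\pm=F(c_\pm)$. Set

$$\hat c=c_0\ \text{ if }R\le\sigma,\qquad \hat c=\frac{F_+c_-+F_-c_+}{F_++F_-}\ \text{ otherwise}.$$

**Rule II.** Set

$$\hat c=c_0\ \text{ if }|c_0|\ge(R/2)^{1+\gamma}(1+R),\qquad \hat c=0\ \text{ otherwise}.$$

**Lemma 2.2** *Assume (4), and let $F(c_*)\le\eta$.*

1. *If $c_*\in[c_-,c_+]$, Rule I gives $|c_*-\hat c|\le\sigma\eta$.*
2. *For every $Q\ge\max\{1,|c_*|,\eta\}$, Rule II gives $|c_*-\hat c|\le\frac52Q^\gamma\eta$.*

*Proof.* The function $F$ has Lipschitz constant $1/R$, and $F(c)\ge|c-c_0|/R$. By (4), $F(c)\ge R/2$ for every $c$. Hence Rule I is well defined, and

$$|c_*-c_0|\le R\eta,\qquad R\le2\eta. \tag{5}$$

Consider statement 1. If $R\le\sigma$, it follows from (5), so let $R>\sigma$. From (4),

$$2\sigma^2=c_+-c_-=f(c_+)g(c_-)-f(c_-)g(c_+)\le2F_+F_-\le\tfrac12(F_++F_-)^2 .$$

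Thus $F_++F_-\ge2\sigma$, and $|c_\pm-\hat c|=2\sigma^2F_\pm/(F_++F_-)\le\sigma F_\pm$. If $c_*\in[\hat c,c_+]$, then

$$c_*-\hat c\le\sigma F_+-(c_+-c_*)\le\sigma\Big(F_+-\frac{c_+-c_*}{R}\Big)\le\sigma F(c_*)\le\sigma\eta .$$

The case $c_*\in[c_-,\hat c]$ is symmetric.

Consider statement 2. If the test in Rule II is satisfied, (5) yields

$$(R/2)^{1+\gamma}(1+R)\le|c_0|\le|c_*|+R\eta\le Q(1+R).$$

Since $\gamma(1+\gamma)=1$, we get $R\le2Q^\gamma$, and (5) gives the claim.

If the test fails, then $\hat c=0$. When $R\ge Q^{1-\gamma}$, (5) gives $|c_*|/\eta\le2Q/R\le2Q^\gamma$. When $R<Q^{1-\gamma}$, it gives

$$\frac{|c_*|}{\eta}\le R+\frac{2|c_0|}{R}\le R+(R/2)^\gamma(1+R)\le Q^{1-\gamma}+2^{1-\gamma}Q^{1-\gamma^2}\le\tfrac52Q^\gamma ,$$

because $1-\gamma^2=\gamma$ and $1-\gamma<1/2<\gamma$. $\Box$

**Remark 2.1** Rule II does not use $Q$. This is why it will need no knowledge of $\lambda_m$.

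## 3 The Lanczos process and algorithm FLR with arbitrary pivots

Table 2 restates FLR with $x_1=0$. In [Fas04] the choice between the two kinds of step is made by comparing $|d_k|$ with a threshold. Here we allow any choice with a nonsingular pivot.

**Table 2:** Algorithm FLR. The residuals $r_k=b-Ax_k$ are updated recursively.

| Step | Operations |
|---|---|
| Start | Set $k=1$, $x_1=0$, $r_1=b$, $t=\hat t=0$. |
| $k$ | If $r_k=0$, stop. Set $p_k=r_k-[(At)^Tr_k]\,\hat t$ and $d_k=p_k^TAp_k$. Go to $k_A$ (allowed if $d_k\ne0$) or to $k_B$ (allowed if $\Delta_k\neq0$). |
| $k_A$ | Set $P_k=p_k$, $B_k=d_k$, $x_{k+1}=x_k+P_kB_k^{-1}P_k^Tr_k$. Set $t=p_k$, $\hat t=p_k/d_k$. Increase $k$ by 1 and go to Step $k$. |
| $k_B$ | Set $q_k=Ap_k-[(At)^TAp_k]\,\hat t$, $P_k=(p_k\ \ q_k)$, $B_k=P_k^TAP_k$, $\Delta_k=\det B_k$, $x_{k+2}=x_k+P_kB_k^{-1}P_k^Tr_k$. Set $t=q_k$, $\hat t=P_kB_k^{-1}e_2$. Increase $k$ by 2 and go to Step $k$. |

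We call $k$ *regular* if the algorithm visits Step $k$. For regular $k$, put

$$G_k=\sum_{i<k,\ i\text{ regular}}P_iB_i^{-1}P_i^T .$$

At termination this is the matrix in [Fas04, (37)].

**Theorem 3.1** *Apply FLR to (1) with any sequence of allowed steps. At each regular index $k$, the range of $G_k$ lies in $\mathcal K_{k-1}$, and*

$$x_k=G_kb,\qquad G_kAy=y\quad\text{for all }y\in\mathcal K_{k-1}. \tag{6}$$

*If $k\le\ell$, then $r_k=\rho_ku_k$ with $\rho_k\ne0$, and $p_k\in r_k+\mathcal K_{k-1}$. With $\pi_k=d_k/\rho_k^2$,*

$$Ap_k=\pi_kr_k+\rho_k\beta_ku_{k+1},\qquad \Delta_k=\rho_k^4\beta_k^2(\pi_k\alpha_{k+1}-\beta_k^2). \tag{7}$$

*At least one of the two steps is allowed, and (with $\rho_{\ell+1}=0$)*

$$\rho_{k+1}=-\frac{\rho_k^3\beta_k}{d_k}\ \text{ after }k_A,\qquad \rho_{k+2}=\frac{\rho_k^5\beta_k^3\beta_{k+1}}{\Delta_k}\ \text{ after }k_B. \tag{8}$$

*The algorithm stops at $k=\ell+1$ with $x_{\ell+1}=x^\dagger$.*

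*Proof.* Assume inductively that $x_k=G_kb$, that the columns $t_1,\dots,t_{k-1}$ of the earlier matrices $P_i$ form a basis of $\mathcal K_{k-1}$ with $t_j\in\mathcal K_j$, and that columns from different steps are $A$-conjugate. This is trivial for $k=1$.

Then $G_kAP_i=P_i$, which proves (6). Consequently $r_k\in\mathcal K_k$ is orthogonal to $\mathcal K_{k-1}$. If $k=\ell+1$, this gives $r_k=0$, and $x_k=x^\dagger$ because $x_k\in\mathcal R(A)$. If $k\le\ell$, it gives $r_k=\rho_ku_k$, and $\rho_k\ne0$ by the uniqueness in Lemma 2.1.

For $v\perp\mathcal K_{k-1}$ we have $t_j^TAv=0$ when $j\le k-2$. Hence $G_kAv=[(At)^Tv]\,\hat t$. Thus $p_k=(I-G_kA)r_k$, and $Ap_k\perp\mathcal K_{k-1}$ by (6). The components of $Ap_k$ along $u_k$ and $u_{k+1}$ are $d_k/\rho_k$ and $\rho_k\beta_k$, which is the first relation in (7). Since $G_kAu_{k+1}=0$,

$$q_k=(I-G_kA)Ap_k=\pi_kp_k+\rho_k\beta_ku_{k+1}.$$

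On the pair $p_k,\ q_k-\pi_kp_k$, the bilinear form of $A$ has matrix

$$\rho_k^2\begin{pmatrix}\pi_k&\beta_k^2\\ \beta_k^2&\beta_k^2\alpha_{k+1}\end{pmatrix},$$

and this gives the expression of $\Delta_k$. Also $Ap_k\neq0$, since $0\ne p_k\in\mathcal R(A)$. Therefore $d_k=0$ implies $\beta_k\ne0$ and $\Delta_k\ne0$, so a step is always allowed.

The new directions extend the basis and are conjugate to $\mathcal K_{k-1}$. In particular $P_k^Tr_k=P_k^Tb$, and the induction continues. Finally, the coefficient of $p_k$ in step $k_A$ is $\rho_k^2/d_k$, and that of $q_k$ in step $k_B$ is $-\rho_k^4\beta_k^2/\Delta_k$. Taking the component of the new residual along $u_{k+1}$, respectively $u_{k+2}$, gives (8). $\Box$

**Remark 3.1** With $s_k=\mathrm{sgn}\,\rho_k$, relations (8) give $s_{k+1}=-s_k\,\mathrm{sgn}\,d_k$ and $s_{k+2}=s_k\,\mathrm{sgn}\,\Delta_k$. The Lanczos vector skipped by a planar step is given by (7). This is the correspondence of [Fas04, Theorem 5.4] without its restriction on the thresholds. In substance it is the familiar block factorization of a tridiagonal matrix [Bun74, BC94], and we use it only as a tool.

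## 4 Issues on algorithm FLR when it is stopped early

Fix $1\le k<\ell$, and suppose that FLR has performed $k$ products by $A$. Either $k$ is regular and $Ap_k$ has just been computed, or step $(k-1)_B$ has just been completed. In both cases (7) and (8) supply $u_k$, $u_{k+1}$ and $\beta_k$.

We define a matrix $G$, a point $x=Gb$ and a unit vector $w$ as follows.

- If $k$ is regular, take $G=G_k$ and $x=x_k$, with $w$ parallel to $p_k$.
- Otherwise, take $G=G_{k+1}$ and $x=x_{k+1}$, with $w$ parallel to the vector $\hat t$ produced by step $(k-1)_B$.

In the second case $\hat t$ is conjugate to $\mathcal K_{k-2}$ and to $p_{k-1}$. Hence in both cases

$$x,w\in\mathcal K_k,\qquad b-Ax\perp\mathcal K_{k-1},\qquad Aw\perp\mathcal K_{k-1}. \tag{9}$$

Write $w=mb-Ay$ as in (3), and put $\mu=w^Tb$. By (9), $1=w^Tw=m\mu$. We choose the sign of $w$ so that $\mu>0$, and set $z=\mu y\in\mathcal K_{k-1}$. Then

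$$b-Az=\mu w,\qquad x^\dagger-z=\mu A^+w. \tag{10}$$

Table 3 describes the correction. It accepts two optional inputs, a bound $0<\lambda\le\lambda_m$ and a bound $\Lambda\ge\lambda_M$.

**Table 3:** The corrected iterate $\hat x_k$.

| Step | Operations |
|---|---|
| C1 | Set $L=\Lambda$ if $\Lambda$ is given, and $L=\beta_k$ otherwise. |
| C2 | Define $x(c)=x+[w^T(z-x)+\mu c/L]\,w$ and $r(c)=b-Ax(c)$. |
| C3 | Define $f(c)=L\,u_k^Tr(c)/(\mu\beta_k)$ and $g(c)=u_{k+1}^Tr(c)/\mu$. |
| C4 | If $\lambda$ is not given, apply Rule II. If only $\lambda$ is given, apply Rule I with $c_\pm=\pm\beta_k/\lambda$. If both bounds are given, apply Rule I with $c_\pm=w^TAw/\lambda\pm(\Lambda/\lambda-1)$. |
| C5 | Return $\hat x_k=x(\hat c)$. |

**Remark 4.1** The correction needs no further product by $A$, since $Aw$ is a combination of products already formed. The representation (3) is linear in $v$. It equals $(1,x_i)$ for $r_i$ and $(0,-p_i)$ for $Ap_i$. The representations of $p_i$, $q_i$ and $\hat t$ therefore follow from the recurrences of Table 2. Thus $\hat x_k$ costs $O(n)$ extra operations per step and a fixed number of extra vectors.

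**Lemma 4.1** *Let $E=E_k$ if $\Lambda$ is given, and $E=E_{k-1}$ otherwise. Put $c_*=L\,w^TA^+w$ and $\eta=LE/\mu$. Then the functions $f,g$ of Table 3 satisfy (4), and*

$$F(c_*)\le\eta,\qquad \max\{|c_*|,\eta\}\le L/\lambda_m, \tag{11}$$

$$\|x^\dagger-x(c)\|^2\le\Big(1+\frac{(c-c_*)^2}{\eta^2}\Big)E^2\qquad\text{for all }c. \tag{12}$$

*Proof.* By (9), both $r(c)$ and $Aw$ lie in $\mathrm{span}\{u_k,u_{k+1}\}$. Write $Aw=a_1u_k+a_2u_{k+1}$. Then $\dot f=-a_1/\beta_k$ and $\dot g=-a_2/L$.

Every $v\in\mathcal K_k$ satisfies $u_{k+1}^TAv=\beta_ku_k^Tv$. Since $b\perp u_{k+1}$, it follows that

$$a_2=\beta_ku_k^Tw,\qquad \mu g(c)=-\beta_ku_k^Tx(c). \tag{13}$$

Therefore

$$\mu=w^Tr(c)+(Aw)^Tx(c)=\frac{\mu a_2}{L}f(c)-\frac{\mu a_1}{\beta_k}g(c),$$

which is (4).

Let $x^\circ$ be the orthogonal projection of $x^\dagger$ onto $\mathcal K_k$, and let $\bar e=x^\dagger-x^\circ$, so that $\|\bar e\|=E_k$. The residual $b-Ax^\circ=A\bar e$ is orthogonal to $\mathcal K_{k-1}$. Hence $x^\circ-x$ lies in $\mathcal K_k\cap(A\mathcal K_{k-1})^\perp$. This space is one-dimensional, and it is spanned by $w$. By (10), $w^T(x^\circ-z)=\mu c_*/L$, so $x^\circ=x(c_*)$. Consequently

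$$\|x^\dagger-x(c)\|^2=E_k^2+(\mu/L)^2(c-c_*)^2,$$

and (12) follows from $E_k\le E$.

Next, $u_k^Tr(c_*)=(Au_k)^T\bar e=\beta_ku_{k+1}^T\bar e$. Thus $|f(c_*)|\le LE_k/\mu\le\eta$. For $g$ we have two estimates, the second of which comes from (13):

$$\mu|g(c_*)|=|u_{k+1}^TA\bar e|\le\lambda_ME_k,\qquad \mu|g(c_*)|=\beta_k|u_k^Tx^\dagger|\le\beta_kE_{k-1}.$$

The first gives $|g(c_*)|\le\eta$ when $\Lambda$ is given, and the second gives it otherwise.

Finally, $|c_*|\le L\|A^+\|=L/\lambda_m$. Since $z\in\mathcal K_{k-1}$, relation (10) also gives $E\le\|x^\dagger-z\|\le\mu/\lambda_m$. This completes (11). $\Box$

**Theorem 4.1** *Apply FLR to the consistent system (1) with any sequence of allowed steps. For every $1\le k<\ell$, the iterate of Table 3 satisfies the following bounds.*

*(a) With no spectral information,*
$$\|x^\dagger-\hat x_k\|\le3\kappa^\gamma E_{k-1}.$$

*(b) Given only $\Lambda\ge\lambda_M$,*
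$$\|x^\dagger-\hat x_k\|\le3(\Lambda/\lambda_m)^\gamma E_k.$$

*(c) Given only $0<\lambda\le\lambda_m$,*
$$\|x^\dagger-\hat x_k\|\le\sqrt{1+\lambda_M/\lambda}\;E_{k-1}.$$

*(d) Given both bounds,*
$$\|x^\dagger-\hat x_k\|\le\sqrt{\Lambda/\lambda}\;E_k.$$

*Proof.* In cases (a) and (b), by (11) we may apply statement 2 of Lemma 2.2 with $Q=\kappa$ and $Q=\Lambda/\lambda_m$, respectively. Then (12) gives the factor $(1+\frac{25}{4}Q^{2\gamma})^{1/2}\le3Q^\gamma$.

In case (c), (11) shows that $c_*\in[c_-,c_+]$, and $\sigma^2=\beta_k/\lambda\le\lambda_M/\lambda$. Statement 1 of Lemma 2.2 and (12) give the factor $\sqrt{1+\sigma^2}$.

In case (d), observe that $\tau\mapsto\Lambda/\tau-\tau/\lambda$ is odd, and decreasing for $\tau>0$. Its values at $\lambda$ and $\Lambda$ show that

$$\Big|\frac\Lambda\tau-\frac\tau\lambda\Big|\le\frac\Lambda\lambda-1\qquad\text{for }\lambda\le|\tau|\le\Lambda .$$

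Since $w$ is a unit vector in $\mathcal R(A)$, we obtain $|c_*-w^TAw/\lambda|\le\Lambda/\lambda-1$. Thus $c_*\in[c_-,c_+]$, and the factor is $\sqrt{1+\sigma^2}=\sqrt{\Lambda/\lambda}$. $\Box$

**Remark 4.2** The vectors $w$, $z$ and $x(c)$ are determined by $A$, $b$, $k$ and $L$. Hence $\hat x_k$ does not depend on where FLR takes its planar steps.

### 4.1 The corrected algorithm and the Moore-Penrose pseudoinverse

The correction of the iterate corresponds to a symmetric correction of $G$, of rank at most one:

$$M_k=G+\frac{w^T(\hat x_k-x)}{\mu}\,ww^T,\qquad 1\le k<\ell. \tag{14}$$

At termination we set $M_\ell=G_{\ell+1}$ and $\hat x_\ell=x_{\ell+1}$.

**Theorem 4.2** *In each case of Theorem 4.1, write the bound as $CE_j$, where $j=k-1$ in cases (a), (c) and $j=k$ in cases (b), (d). Then, for $1\le k\le\ell$, the range of $M_k$ lies in $\mathcal K_k$ and*

$$\|(A^+-M_k)v\|\le C\,\mathrm{dist}(A^+v,\mathcal K_j)\qquad\text{for every }v\in\mathcal K_k. \tag{15}$$

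*For $k=\ell$ the left-hand side vanishes.*

*Proof.* By (6), (9) and (14), we have $M_kb=\hat x_k$, and $M_kAy=y$ for $y\in\mathcal K_{k-1}$. Write $v=mb-Ay$ as in (3). Lemma 2.1 gives

$$(A^+-M_k)v=m(x^\dagger-\hat x_k),\qquad \mathrm{dist}(A^+v,\mathcal K_j)=|m|E_j .$$

The claim follows from Theorem 4.1 if $k<\ell$, and from Theorem 3.1 if $k=\ell$. $\Box$

The case $k=\ell$ is relation (37) of [Fas04]. For $k<\ell$, inequality (15) compares $M_k$ with every matrix whose range lies in $\mathcal K_j$, for all right-hand sides in $\mathcal K_k$ at once.

## 5 Lower bounds for algorithms based on matrix-vector products

Fix $n$, $k$ and $\nu\ge0$. We consider any deterministic algorithm which receives $b$, requests $k+\nu$ products of $A$ with adaptively chosen vectors, and returns a vector $\hat x\in\mathbb R^n$. Neither the queries nor the output need lie in a Krylov subspace.

Let $\Phi(\lambda,\Lambda)\in[0,\infty]$ be the least constant such that

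$$\|x^\dagger-\hat x\|\le\Phi(\lambda,\Lambda)\,E_k$$

for all systems (1) with $\lambda_m=\lambda$ and $\lambda_M=\Lambda$. An algorithm which is told $\lambda_m$ or $\lambda_M$ is of this form once the value it is told has been fixed.

**Lemma 5.1** *Let $1\le j\le k$. Let $J,J'$ be symmetric tridiagonal matrices of order $N>j+\nu$, whose first $j+\nu$ columns coincide and whose first $j$ subdiagonal entries are nonzero. Suppose that the moduli of their eigenvalues lie in the overlapping intervals $(\lambda,\Lambda)$ and $(\lambda',\Lambda')$, respectively, where $\lambda,\lambda'>0$. Put $\xi=J^{-1}e_1$ and $\xi'=J'^{-1}e_1$, and let $E,E'$ be their distances from $\mathrm{span}\{e_1,\dots,e_j\}$. If $n\ge N+2k-j+\nu+2$, then*

$$\|\xi-\xi'\|\le\Phi(\lambda,\Lambda)E+\Phi(\lambda',\Lambda')E'. \tag{16}$$

*Proof.* By Lemma 2.1 we have $E,E'>0$, so we may assume that both values of $\Phi$ are finite.

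First let $j=k$. Put $H=J\oplus\mathrm{diag}(\lambda,-\Lambda)$ and $H'=J'\oplus\mathrm{diag}(\lambda',-\Lambda')$. We construct orthonormal vectors $v_1,\dots,v_{N+2}$ while the algorithm runs on $b=v_1$. At its $i$-th query $y_i$, choose $v_{i+1}$ orthogonal to $v_1,\dots,v_i$ and to $y_1,\dots,y_i$, and answer

$$\sum_{l\le i}(v_l^Ty_i)\sum_{p\le l+1}H_{pl}\,v_p .$$

At the end, choose the remaining vectors orthogonal to all the queries. The bound on $n$ permits these choices.

Let $V=(v_1\cdots v_{N+2})$. We have $v_l\perp y_i$ for $l>i$, and the first $k+\nu$ columns of $H$ and $H'$ coincide. Hence the answers are correct for both $VHV^T$ and $VH'V^T$, and the algorithm returns the same vector on the two systems. Their pairs $(\lambda_m,\lambda_M)$ are $(\lambda,\Lambda)$ and $(\lambda',\Lambda')$, their values of $E_k$ are $E$ and $E'$, and their solutions are at distance $\|\xi-\xi'\|$. The triangle inequality gives (16).

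Now let $j<k$, and let $J_j$ be the common leading block of order $j$. Choose a diagonal matrix $D$ of order $k-j$ whose entries are distinct, lie in both intervals, and are not eigenvalues of $J_j$. With $\mathbf 1$ the vector of ones, put

$$J_\varepsilon=\begin{pmatrix}D&\varepsilon\mathbf 1e_{j+1}^T\\ \varepsilon e_{j+1}\mathbf 1^T&J\end{pmatrix},$$

and define $J'_\varepsilon$ likewise. For small $\varepsilon>0$ the spectral inclusions persist.

Let $\mathcal S$ be the span of the first $k$ coordinate vectors. The two matrices agree on $\mathcal S$. Their leading block $D\oplus J_j$ is coupled only to coordinate $k+1$, through the vector $a=(\varepsilon\mathbf 1,\ J_{j+1,j}e_j)$. This block has simple eigenvalues. Every eigenvector of $J_j$ has a nonzero last entry, so $a$ has a nonzero component on each eigenvector of the block.

The Lanczos process for $D\oplus J_j$, started at $a$, therefore yields an orthonormal basis of $\mathcal S$. Take this basis in reverse order, and call its first vector $b_\varepsilon$. In the new coordinates $J_\varepsilon$ and $J'_\varepsilon$ are tridiagonal and satisfy the hypotheses with $j=k$. Thus

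$$\|J_\varepsilon^{-1}v-J_\varepsilon'^{-1}v\|\le\Phi(\lambda,\Lambda)\,\mathrm{dist}(J_\varepsilon^{-1}v,\mathcal S)+\Phi(\lambda',\Lambda')\,\mathrm{dist}(J_\varepsilon'^{-1}v,\mathcal S) \tag{17}$$

holds for $v=b_\varepsilon$.

By Lemma 2.1, any $v\in\mathcal S$ can be written as $mb_\varepsilon-J_\varepsilon y=mb_\varepsilon-J'_\varepsilon y$ with $y\in\mathcal S$. Passing from $b_\varepsilon$ to $v$ multiplies all three terms of (17) by $|m|$. Hence (17) holds on all of $\mathcal S$. Taking $v=(0,e_1)$ and letting $\varepsilon\to0$ gives (16). $\Box$

**Theorem 5.1** *For each $\nu\ge0$ there is a constant $\omega\geq5$, depending only on $\nu$, with the following property. Let $k\ge2$ and $n\ge2k+5\nu+4$. Then every deterministic algorithm using $k+\nu$ products satisfies, for all $\lambda,\Lambda>0$:*

1. *if $\nu=0$, then $\Phi(\lambda,\kappa\lambda)\ge\sqrt\kappa-1/\sqrt\kappa$ for every $\kappa>1$;*
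2. *if $\nu=0$, then $\limsup_{\kappa\to\infty}\Phi(\lambda,\kappa\lambda)/\kappa>0$;*
3. *$\Phi(\Lambda/\kappa,\Lambda)\ge\sqrt\kappa/(8\omega^2)$ for every $\kappa\ge4\omega$;*
4. *$\limsup_{\kappa\to\infty}\Phi(\Lambda/\kappa,\Lambda)/\kappa^\gamma\ge1/(8\omega^2)$.*

*Proof.* Each statement follows from Lemma 5.1. Multiplying $J$ and $J'$ by the same positive number scales both sides of (16) equally. We may therefore take $\lambda=1$ in statements 1 and 2, and $\Lambda=4$ in statements 3 and 4.

*Statement 1.* For $1<a_1<a_2<\kappa$, take $j=1$ and

$$J,\,J'=\begin{pmatrix}0&\sqrt{a_1a_2}\\ \sqrt{a_1a_2}&\pm(a_2-a_1)\end{pmatrix}.$$

The eigenvalues have moduli $a_1$ and $a_2$. Moreover $E=E'=1/\sqrt{a_1a_2}$ and $\|\xi-\xi'\|=2(a_2-a_1)/(a_1a_2)$. Hence $\Phi(1,\kappa)\ge(a_2-a_1)/\sqrt{a_1a_2}$. Let $a_1\to1$ and $a_2\to\kappa$.

*Statement 2.* Suppose that $\Phi(1,\kappa)=o(\kappa)$. For $\tau>0$, take $j=1$ and

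$$J=\begin{pmatrix}2&\tau\\ \tau&-2\end{pmatrix},\quad J'=\begin{pmatrix}2&\tau\\ \tau&s\end{pmatrix},\quad \xi=\frac{(2,\tau)^T}{4+\tau^2},\quad \xi'=\frac{(s,-\tau)^T}{2s-\tau^2}.$$

For large $s$ we may use the intervals $(1,\tau+2)$ and $(1,2s)$. As $s\to\infty$, we have $\Phi(1,2s)E'\to0$ and $\xi'\to e_1/2$. Then (16) gives

$$\frac12-\frac{2}{4+\tau^2}\le\Phi(1,\tau+2)\,\frac{\tau}{4+\tau^2}.$$

Thus $\Phi(1,\tau+2)\ge\tau/2$ for every $\tau>0$, a contradiction.

*Statements 3 and 4.* For $h,\theta\in(0,1]$, consider

$$T=\begin{pmatrix}\theta h^2&\theta h&0&0\\ \theta h&\theta&1&0\\0&1&0&0\\0&0&0&1\end{pmatrix},\qquad T'=\begin{pmatrix}\theta h^2&\theta h&0&0\\ \theta h&\theta&1&0\\0&1&0&1\\0&0&1&-\theta\end{pmatrix}. \tag{18}$$

Direct multiplication shows that

$$T^{-1}=\begin{pmatrix}\frac1{\theta h^2}&0&-\frac1h&0\\0&0&1&0\\-\frac1h&1&0&0\\0&0&0&1\end{pmatrix},\qquad T'^{-1}=\frac1{\theta h}\begin{pmatrix}0&1&-\theta&-1\\1&-h&\theta h&h\\-\theta&\theta h&0&0\\-1&h&0&-h\end{pmatrix}.$$

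The absolute row sums give $\|T^{-1}\|\le2/(\theta h^2)$ and $\|T'^{-1}\|\le4/(\theta h)$.

To absorb the extra products, insert $4\nu$ new indices between indices 2 and 3. Give them zero diagonal entries, and let all the subdiagonal and superdiagonal entries which involve them equal 1. Call the resulting tridiagonal matrices $J$ and $J'$. They have norm at most 3, and their first $2+4\nu$ columns coincide.

The inserted block $Y$ has eigenvalues $2\cos(i\pi/(4\nu+1))$, $1\le i\le4\nu$, so it is nonsingular. Put $\omega=5+8\nu+\|Y^{-1}\|$. Terms involving $Y$ are omitted when $\nu=0$.

Let $W$ be the linear map which inserts $\nu$ copies of $(y_3,-y_2,-y_3,y_2)$ between the second and third entries of $y\in\mathbb R^4$. Then $\|W\|^2=1+2\nu$. The vector $JWy$ vanishes on the new indices and equals $Ty$ on the old ones. Hence $T$ is the Schur complement of $Y$ in $J$, and block inversion gives

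$$J^{-1}=WT^{-1}W^T+Y^{-1},$$

where $Y^{-1}$ is padded with zeros. The same holds for $J'$ and $T'$. In particular $\xi=WT^{-1}e_1$ and $\xi'=WT'^{-1}e_1$. With $j=2$ we obtain

$$\|J^{-1}\|<\frac{\omega}{\theta h^2},\quad \|J'^{-1}\|<\frac{\omega}{\theta h},\quad E\le\frac\omega h,\quad E'\le\frac{\omega}{\theta h},\quad \|\xi-\xi'\|\ge\frac1{\theta h^2}.$$

Write $\phi(\kappa)=\Phi(4/\kappa,4)$. Lemma 5.1 now yields

$$\frac1\omega\le\theta h\,\phi(\kappa)+h\,\phi(\kappa')\qquad\text{whenever}\quad\kappa\ge\frac{4\omega}{\theta h^2},\quad\kappa'\ge\frac{4\omega}{\theta h}. \tag{19}$$

Choose $\theta=1$ and $\kappa=\kappa'=4\omega/h^2$. Then $\phi(\kappa)\ge\sqrt\kappa/(4\omega^{3/2})$, which implies statement 3.

Finally choose $\theta=h^\gamma$, $\kappa=4\omega h^{-2-\gamma}$ and $\kappa'=4\omega h^{-1-\gamma}$. Since $\gamma(2+\gamma)=1+\gamma$ and $\gamma(1+\gamma)=1$, inequality (19) becomes

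$$\frac{1}{\omega(4\omega)^\gamma}\le\frac{\phi(\kappa)}{\kappa^\gamma}+\frac{\phi(\kappa')}{\kappa'^{\,\gamma}} .$$

Letting $h\to0$ proves statement 4. $\Box$

**Corollary 5.1** *The exponents in Table 1 are attained and cannot be lowered.*

*Proof.* Cases (d) and (b) of Theorem 4.1 give the first and third rows. For $\nu\ge1$, cases (c) and (a), applied to $\hat x_{k+1}$, give the second and fourth rows. If FLR has terminated by then, it returns $x^\dagger$. MINRES attains the two entries equal to 1.

Conversely, statement 3 of Theorem 5.1 excludes any exponent below $1/2$. Statement 4 keeps $\lambda_M$ fixed, so it excludes any exponent below $\gamma$ when $\lambda_m$ is unknown. Statement 2 keeps $\lambda_m$ fixed, so it excludes any exponent below 1 when $\lambda_M$ is unknown and $\nu=0$. $\Box$

**Remark 5.1** With both moduli known and no extra product, the best possible factor lies between $\sqrt\kappa-1/\sqrt\kappa$ and $\sqrt\kappa$. Thus the leading constant in Theorem 4.1(d) is also optimal.

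**Remark 5.2** No choice of pivot thresholds can replace the correction. Take $A=T'$ from (18), with $\theta=1$ and $b=e_1$. By (7), $\Delta_1=0$, so FLR must take step $1_A$ and produce $x_2=e_1/h^2$. Here $x^\dagger=(0,1,-1,-1)^T/h$, $E_0=E_1=\sqrt3/h$ and $1/h\le\kappa\le12/h$. Therefore $\|x^\dagger-x_2\|\ge\kappa E_0/21$, with $\kappa$ arbitrarily large.

## 6 Conclusions and Perspectives

For consistent symmetric systems, a rank-one correction extends the pseudoinverse identity of [Fas04] to a near-best approximation at every step. With both extreme moduli known, the classical factor $\sqrt\kappa$ of positive definite CG is recovered for indefinite and singular matrices. Without the smallest modulus, the optimal exponent for deterministic algorithms is $(\sqrt5-1)/2$, provided that either $\lambda_M$ or one extra product is available.

These results bound the ratio to the best Krylov error on each instance. They do not change the rate at which that best error decreases. They also assume exact arithmetic and $b\in\mathcal R(A)$. We have not analyzed the correction under rounding errors, extended the lower bounds to randomized algorithms, or determined the best constant in front of $\kappa^\gamma$.
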